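\documentclass[12pt,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{lem}{{\sc Lemma}}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Tractable Network Formation]{Tractable Network Formation without Symmetry or Weak Dependence: Bounded Degrees and Bounded Local Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sparse exponential random graph models built from links and small cliques. Each node joins a bounded number of these, and each connected subgraph of bounded size carries its own bounded payoff, which may depend in any way on who is in it. For any fixed values of the bounds, we prove that every such model can be simulated, and its normalizing constant computed, to any inverse polynomial accuracy in polynomial time. The class includes models for which link-by-link Markov chains take exponential time. The degree of the polynomial depends on the bounds. Under a rank condition on covariates, likelihood estimation from a single network is consistent and takes polynomial time. If payoffs may grow like the logarithm of the number of nodes, no such algorithm exists unless NP${}={}$RP.

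\textsc{JEL Classification Codes:} C15, C51, C63, D85.

\textsc{Keywords:} Exponential Random Graph Models, Network Formation, Sparse Networks, Heterogeneity, Approximate Counting, Consistency
\end{abstract}

\maketitle

\section{Introduction}

\begin{quote}
Society is merely the name for a number of individuals, connected by interaction.

\emph{Georg Simmel, 1917.}
\end{quote}

\medskip

Would subsidizing meetings across castes integrate a village, or would the value of well-connected friends pull people back to their own groups? A researcher who wants a model to answer this must be able to draw networks from it. To compare the model with a rival, she also needs its likelihood.

Consider a society of $n$ people who form pairs, triangles and other small groups. If each small connected collection $F$ of groups gives its members a payoff $v(F)$, a natural process of meetings and choices produces the set of groups $\omega$ with probability
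\begin{equation}\label{model}
\mu(\omega)=\frac1Z\,\prod_{a\in\omega}n^{1-|a|}\;\exp\Big(\sum_{F\subseteq\omega}v(F)\Big).
\end{equation}
With pairs alone this is a sparse exponential random graph model (ERGM). Larger groups add clustering, as in the subgraph generated models of Chandrasekhar and Jackson \cite{CJ,CJ2}. The constant $Z$ is a sum over all configurations, and two difficulties stand in the way of computing it.

The first is dependence. Strong externalities create several self-sustaining patterns of linking, and Markov chain Monte Carlo can take exponential time to pass between them \cite{BBS}.

The second is heterogeneity. Chandrasekhar and Jackson \cite{CJ} proposed to avoid slow mixing by summing over sufficient statistics rather than over networks. This requires statistics with few possible values, together with the number of networks that share each value. They left that count aside and changed the reference distribution instead. When payoffs depend on kinship, distance or any other characteristic of pairs and larger sets, there may be no symmetry to exploit, and no two networks need be equally likely.

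We show that neither difficulty prevents polynomial-time computation in sparse societies. We assume throughout that the size of a group, the number of groups per person, the size of $F$ and $|v(F)|$ are bounded by constants. These constants can be as large as one likes. We make three contributions.

\begin{itemize}
\item First, we give a polynomial-time algorithm that samples from \eqref{model} and computes $Z$, with error $n^{-A}$ for any fixed $A$ (Theorem \ref{main}). It works for every array of payoffs within the bounds.

\item Second, we show that the bound on payoffs cannot be relaxed to a multiple of $\log n$ unless NP${}={}$RP (Proposition \ref{hard}).

\item Third, we deduce that when payoffs are linear in finitely many covariates that satisfy a rank condition, likelihood estimation from one network is both tractable and consistent (Theorem \ref{est}).
\end{itemize}

Earlier work that allows strong dependence is mostly asymptotic. Variational formulas give the leading term of $\log Z$ for dense models \cite{CD,MZ}, and Menzel \cite{Men} proves central limit theorems for stable networks. Closest in the sparse case are Bordenave and Caputo \cite{BC}, whose large deviation principle gives $\log Z$ up to $o(n)$ when payoffs ignore identities. In the other direction, Bannister, Devanny and Eppstein \cite{BDE} show that ERGMs with unrestricted weights are hard. The closest algorithmic results that we know concern other models. Koehler, Lee and Risteski \cite{KLR} sample Ising models with approximately low-rank interactions, and Barvinok and Samorodnitsky \cite{BS} approximate weighted sums of perfect matchings within a polynomial factor when all weights are comparable. We know of no earlier polynomial-time guarantee for \eqref{model} with heterogeneous payoffs of unrestricted fixed strength.

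Our algorithm draws on known ideas: the cavity map and population dynamics of M\'ezard and Parisi \cite{MP}, the interpolation of Franz and Leone \cite{FL}, the path weights of Jarzynski \cite{Jar} and Neal \cite{Neal}, and sequential plug-in prediction \cite{Daw}. The new step is to run the interpolation as a formation process of fixed duration and to prove that its weights are polynomially bounded. No Markov chain has to mix.

\section{Preliminaries and Examples}

Fix integers $k\ge2$ and $D,R\ge1$, and a number $B$. A \emph{group} is a set $a\subseteq\{1,\dots,n\}$ with $2\le|a|\le k$. A \emph{configuration} $\omega$ is a set of groups such that each node lies in at most $D$ of them. Its network $g(\omega)$ links any two nodes that share a group. Distances and connectedness refer to this network. A \emph{cycle} is a closed alternating sequence of at least two distinct nodes and as many distinct groups. A \emph{tree} is a connected set of groups with no cycle.

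Each connected set $F$ of at most $R$ groups has a payoff $v(F)\in[-B,B]$, and other sets have payoff zero. Put
\[
\lambda_a=n^{1-|a|},\qquad w(\omega)=\exp\sum_{F\subseteq\omega}v(F),\qquad W(\omega)=w(\omega)\prod_{a\in\omega}\lambda_a .
\]
We set $w=0$ when the cap $D$ is exceeded. Then \eqref{model} reads $\mu=W/Z$. The factor $\lambda_a$ gives each person a bounded rate of meetings. For links it is the usual offset for network size \cite{KHM}.

\subsection{Strategic formation}

As in the potential games of \cite{CJ,Mele}, let each person receive $v(F)$ from every $F\subseteq\omega$ to which she belongs. Every member of a new group $a$ then gains $u=\log(w(\omega+a)/w(\omega))$. Suppose that an absent group meets at rate $\lambda_a$ and forms with probability $e^u/(1+e^u)$. A present group is reviewed at rate one and dissolves with the complementary probability. By detailed balance, $\mu$ is the steady state.

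The exponent in \eqref{model} can be any sum $\sum_i u_i$, where $u_i$ is a bounded function of the labeled network within a fixed distance $r$ of $i$.\footnote{Expand $u_i$ by M\"obius inversion over subsets of $\omega$. The coefficient of $F$ vanishes unless each group of $F$ comes within distance $r$ of $i$ inside $F$. Such an $F$ is connected and has bounded size.} So the class covers degree terms, shared partners, friends of friends, individual effects and arbitrary bounded pair covariates.

\subsection{An example that mixes slowly}

Take $k=2$, $D=R=3$ and $n$ even. Give each link the payoff $\log\varepsilon$ and each three-link star the payoff $\log b$, where $b=\varepsilon^{-7/4}$ and $\varepsilon$ is a small constant. Put $y=2\ell/n$. Counting pairings of half-links, the networks with $\ell$ links have total weight at most
\[
(\varepsilon/n)^\ell\,(2\ell-1)!!\;y^{-2\ell}\big(1+y+y^2/2+by^3/6\big)^n\le 2\big(e^{1+2by^2}\varepsilon/y\big)^\ell .
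\]
This is exponentially small at $\ell=\lceil5\varepsilon n\rceil$. The empty network has weight one. There are at least $(cn)^{3n/2}$ three-regular networks, for an absolute $c>0$, so their total weight exceeds one. Any chain with steady state $\mu$ that changes one link at a time therefore needs exponential time to mix.

\subsection{Our approach}

We first guess what a typical person's surroundings look like. We then give each person stand-in partners drawn from that guess, which can be done independently across people. Over one unit of time the stand-ins leave and real groups form. If the guess was accurate, the distribution of surroundings barely moves during this turnover, and the final network is close enough to a draw from $\mu$ for reweighting to work. The guess has polynomially many coordinates, yet we show that a simple random procedure finds an accurate one with inverse polynomial probability.

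\section{Definitions}

\subsection{Views}

A \emph{structure} is a finite set of vertices, with groups of size $2$ to $k$ on them, in which each vertex has a label in $\{1,\dots,n\}$. Labels may repeat. We extend $w$ to structures by reading $v(F)$ from the labels, with $v(F)=0$ if a label repeats in $F$.

The \emph{depth-$h$ view} from a vertex is the rooted structure formed by the groups that contain a vertex at distance less than $h$ from it. A \emph{view} is a depth-$R$ view. Let $\mathcal P$ be the set of views that respect the cap, up to isomorphism. Its size is polynomial in $n$. We write $\|\cdot\|$ for the $\ell^1$ norm of measures on $\mathcal P$.

Take disjoint copies of views $p_1,\dots,p_j$ and add the group consisting of their roots. Let $K(p_1,\dots,p_j)$ be the factor by which this multiplies $w$. The same factor applies when a group is added to any structure in which its members have these views and are more than $2R$ apart. In all cases, adding a group multiplies $w$ by at most a constant $\bar K=\bar K(k,D,R,B)$.

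\subsection{Stand-ins}

A \emph{stand-in} is a list $x=(p_1,\dots,p_j)$ of views with $1\le j<k$. To attach it to a vertex $i$, add disjoint copies of these views and the group consisting of $i$ and their roots. A distribution $\sigma$ on $\mathcal P$ gives it the mass $\sigma^+(x)=\sigma(p_1)\cdots\sigma(p_j)/j!$. The total mass is less than $2$.

A \emph{state} $\xi$ consists of a configuration, whose nodes and groups we call \emph{real}, and stand-ins attached to its nodes, all subject to the cap. Its weight $w(\xi)$ is that of the resulting structure, divided by the weights of the copied views. Let $p_i(\xi)$ be the view from node $i$, and let
\[
\rho(\xi)=\frac1n\sum_i\delta_{p_i(\xi)} .
\]
Attaching $x$ to $i$ multiplies $w(\xi)$ by $K(p_i(\xi),x)$. Define
\[
r_a(\xi)=\lambda_a\frac{w(\xi+a)}{w(\xi)}\one\{a\notin\xi\},\qquad \kappa_\sigma(p)=\sum_x\sigma^+(x)K(p,x).
\]

\subsection{The cavity map}

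Let $w(i;x_1,\dots,x_d)$ be the weight of a lone node $i$ with the stand-ins $x_1,\dots,x_d$. To \emph{equip} $i$ from $\sigma$ is to choose $d\in\{0,\dots,D\}$ and these stand-ins with probability
\begin{equation}\label{equip}
\frac{w(i;x_1,\dots,x_d)}{z_i(\sigma)\,d!}\prod_{t=1}^d\sigma^+(x_t),
\end{equation}
where $z_i(\sigma)\ge1$ normalizes. Let $T\sigma$ be the law of the view from a uniformly chosen node equipped from $\sigma$. Put
\[
\Psi=T^{R+1},\qquad \Delta(m,\omega)=\|m-\Psi\rho(\omega)\|,\qquad \eta=\sqrt{(\log n)/n}.
\]
All of these are computable in polynomial time. The distance $\Delta$ measures how well a guess $m$ describes $\omega$.

\section{Simulation and the Normalizing Constant}

We count arithmetic operations, exponentials, logarithms and uniform random draws at unit cost.

\begin{theorem}[Tractability]\label{main}
Fix $k,D,R,B$ and $A>0$. There is a randomized algorithm, with expected running time polynomial in $n$, that takes any payoffs with $|v|\le B$ and returns
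\begin{itemize}
\item[(i)] a number $\widehat Z$ such that $|\widehat Z/Z-1|\le n^{-A}$ with probability at least $1-n^{-A}$;
\item[(ii)] a configuration whose law is within total variation distance $n^{-A}$ of $\mu$.
\end{itemize}
\end{theorem}

The algorithm repeats two routines.

\medskip
\noindent{\sc Guess.} Fix any distribution $\widehat\sigma_0$ on $\mathcal P$. For $t=1,\dots,n$, draw a view $q_t$ from $\Psi\widehat\sigma_{t-1}$, and let $\widehat\sigma_t$ be the empirical distribution of $q_1,\dots,q_t$. Return $m=\Psi\widehat\sigma_n$. Call its law $\Pi$.

\medskip
\noindent{\sc Turnover.} Given a distribution $m$ on $\mathcal P$:
\begin{itemize}
\item[1.] Equip every node independently from $m$. Give each stand-in an independent uniform time in $[0,1]$, at which it leaves.
\item[2.] For each group $a$, draw \emph{meetings} $(s,y)\in[0,1]\times[0,\bar K]$ from a Poisson process of intensity $\lambda_a$. At such a meeting, $a$ forms if $\lambda_ay<r_a(\xi_{s-})$, where $\xi_s$ is the state at time $s$. Real groups never dissolve.
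\item[3.] Return the configuration $\xi_1$ and the weight
\[
\Lambda_m=\prod_iz_i(m)\cdot\exp\int_0^1\Big[\sum_ar_a(\xi_s)-\sum_i\kappa_m(p_i(\xi_s))\Big]ds .
\]
\end{itemize}
Call the law of this routine $Q_m$.

\medskip

Three facts combine to give the theorem. First, the weights are exact for every guess.

\begin{prop}\label{exact}
For every $m$ and $\omega$, we have $\E_{Q_m}[\Lambda_m\one\{\xi_1=\omega\}]=W(\omega)$.
\end{prop}

Second, almost every configuration can be guessed.

\begin{prop}\label{guess}
For every $A$ there is $C_A\ge1$ such that, for large $n$, with $\mu$-probability at least $1-n^{-A}$,
\[
\Pi\{m:\Delta(m,\omega)\le C_A\eta\}\ge n^{-C_A}.
\]
\end{prop}

Third, large weights contribute little when the outcome fits the guess.

\begin{prop}\label{tame}
For all $A$ and $C_0\ge1$ there is $L$ such that, for large $n$ and every $m$,
\[
\E_{Q_m}\big[\Lambda_m\one\{\Delta(m,\xi_1)\le C_0\eta,\ \Lambda_m>n^LZ\}\big]\le n^{-A}Z .
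\]
\end{prop}

The constants do not depend on $v$. The proof of Proposition \ref{tame} runs the turnover backward from a true draw of $\mu$. Along that path the distribution of views stays near $m$, which is a critical point of the integrand in $\Lambda_m$. So no single node's randomness has much effect on the weight, and an entropy inequality turns this into a bound on the weight itself.

Bounded payoffs matter because they keep each particular link unlikely. Payoffs of order $\log n$ can fix a network in place, and tractability is then lost.

\begin{prop}\label{hard}
Let $k=2$, $D=7$ and $R=3$, and allow $|v|\le4\log n$. Unless NP${}={}$RP, no randomized polynomial-time Turing machine achieves part (i) of Theorem \ref{main} with $A=1$.
\end{prop}

\section{Estimation}

Let $v=v_0+\beta\cdot X$, where $v_0$ is known, $X(F)\in\mathbb R^d$ are observed covariates, and $\beta$ lies in a fixed compact box $\mathcal B$. Assume that $|X|\le B$, and that $|v|\le B$ for all $\beta\in\mathcal B$. The sufficient statistic is $S(\omega)=\sum_{F\subseteq\omega}X(F)$, where $X$ vanishes on sets that carry no payoff. Write $N(F)$ for the set of nodes of $F$. The covariates have \emph{full rank} if the smallest eigenvalue of
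\[
\sum_{F\text{ a tree},\ |F|\le R}n^{-|N(F)|}X(F)X(F)'
\]
is at least a constant $\gamma>0$ for all $n$.

If the groups are observed, as they are when $k=2$, let $\widehat\omega=\omega$. If only $g(\omega)$ is observed, let $\widehat\omega$ be the set of its maximal cliques with $2$ to $k$ nodes. Let $\widehat\beta$ be any point that maximizes $\beta\cdot S(\widehat\omega)-\log Z_\beta$ over $\mathcal B$ to within one.

\begin{theorem}[Tractable and Consistent Estimation]\label{est}
Fix $A>0$. Such a $\widehat\beta$ can be found in expected polynomial time with probability at least $1-n^{-A}$. If the covariates have full rank, there is a constant $C'$ such that, for large $n$ and every true $\beta\in\mathcal B$,
\[
\Prob_\beta\Big(|\widehat\beta-\beta|>C'\sqrt{(\log n)/n}\Big)\le n^{-A}.
\]
\end{theorem}

The statistical half of this theorem uses familiar exponential family arguments. It does not require $S/n$ to concentrate, so it also applies at parameters where very different networks are comparably likely.

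\section{Conclusion}

With bounded degrees and bounded local payoffs, a model of network formation need not be changed to make it computable in polynomial time. This holds however much people differ and however many equilibria their incentives support.

The result is about complexity. The exponent of the running time depends on $k,D,R,B$ and $A$, our bound on it is large, and we have not tested the algorithm on data. Proposition \ref{exact} holds for any guess, so better ways of guessing can be substituted freely. Unbounded degrees and externalities of unbounded range are not covered.

\begin{thebibliography}{99}
\bibitem{BDE} M. Bannister, W. Devanny and D. Eppstein (2014), ERGMs are hard, arXiv:1412.1787.
\bibitem{BS} A. Barvinok and A. Samorodnitsky (2011), Computing the partition function for perfect matchings in a hypergraph, \emph{Combin. Probab. Comput.} 20.
\bibitem{BBS} S. Bhamidi, G. Bresler and A. Sly (2011), Mixing time of exponential random graphs, \emph{Ann. Appl. Probab.} 21.
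\bibitem{BC} C. Bordenave and P. Caputo (2015), Large deviations of empirical neighborhood distribution in sparse random graphs, \emph{Probab. Theory Related Fields} 163.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013), \emph{Concentration Inequalities}, Oxford University Press.
\bibitem{CJ} A. Chandrasekhar and M. Jackson (2012), Tractable and consistent random graph models, arXiv:1210.7375.
\bibitem{CJ2} A. Chandrasekhar and M. Jackson (2016), A network formation model based on subgraphs, arXiv:1611.07658.
\bibitem{Cha} S. Chatterjee (2007), Stein's method for concentration inequalities, \emph{Probab. Theory Related Fields} 138.
\bibitem{CD} S. Chatterjee and P. Diaconis (2013), Estimating and understanding exponential random graph models, \emph{Ann. Statist.} 41.
\bibitem{Daw} A. P. Dawid (1984), Statistical theory: the prequential approach, \emph{J. Roy. Statist. Soc. A} 147.
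\bibitem{FL} S. Franz and M. Leone (2003), Replica bounds for optimization problems and diluted spin systems, \emph{J. Stat.\ Phys.} 111.
\bibitem{Jar} C. Jarzynski (1997), Nonequilibrium equality for free energy differences, \emph{Phys. Rev. Lett.} 78.
\bibitem{KLR} F. Koehler, H. Lee and A. Risteski (2022), Sampling approximately low-rank Ising models: MCMC meets variational methods, \emph{COLT}.
\bibitem{KHM} P. Krivitsky, M. Handcock and M. Morris (2011), Adjusting for network size and composition effects in exponential-family random graph models, \emph{Stat.\ Methodol.} 8.
\bibitem{Mele} A. Mele (2017), A structural model of dense network formation, \emph{Econometrica} 85.
\bibitem{MZ} A. Mele and L. Zhu (2017), Approximate variational estimation for a model of network formation, arXiv:1702.00308.
\bibitem{Men} K. Menzel (2021), Central limit theory for models of strategic network formation, arXiv:2111.01678.
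\bibitem{MP} M. M\'ezard and G. Parisi (2001), The Bethe lattice spin glass revisited, \emph{Eur. Phys. J. B} 20.
\bibitem{Neal} R. Neal (2001), Annealed importance sampling, \emph{Stat.\ Comput.} 11.
\bibitem{Sly} A. Sly (2010), Computational transition at the uniqueness threshold, \emph{FOCS}.
\bibitem{vdG} S. van de Geer (1995), Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, \emph{Ann. Statist.} 23.
\end{thebibliography}

\appendix

\section{Proofs}

The positive constants $C,c$ depend only on $k,D,R,B$ and may change from line to line. We take $n$ large. We write $\epsilon_h$ for any bound of the form $C(h+1)^{-ch}$. Such a bound absorbs factors $C^h$.

A \emph{test} is a function $\varphi:\mathcal P\to[-1,1]$. We write $X\preceq Y$ if for every $A$ there is $C_A$ with $\Prob(X>C_AY)\le n^{-A}$, uniformly in $v$ and all other deterministic arguments. By the union bound, this relation survives taking a maximum over $n^C$ instances.

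We often use three elementary facts. A ball of radius $h$ has at most $C^h$ vertices. Next, $\sum_{a\ni i}\lambda_a\le C$. Finally, $\sum_{a\ni i,j}\lambda_a\le C/n$ for $i\ne j$.

\subsection{Regularity of the cavity map}

Call a function $\Phi$ of a distribution on $\mathcal P$ \emph{regular} if $|\Phi|\le C$ and the following hold.
\begin{itemize}
\item[(R1)] There is a set $\mathcal F$ of at most $n^C$ tests such that, for all $\sigma,\sigma'$,
\[
|\Phi(\sigma)-\Phi(\sigma')|\le C\max_{\varphi\in\mathcal F}|\ip{\sigma-\sigma'}{\varphi}| .
\]
\item[(R2)] If $\widehat\sigma$ is the empirical distribution of $t$ independent draws from $\sigma$, then $\E(\Phi(\widehat\sigma)-\Phi(\sigma))^2\le C/t$.
\end{itemize}

A \emph{bounded polynomial} $\ip{\sigma^{\otimes j}}{G}$, with $j\le C$ and $|G|\le C$, is regular. For (R1), change one argument at a time and let $\mathcal F$ consist of the rescaled one-variable slices of $G$. For (R2), the bias is $O(1/t)$, and each draw affects the value by $O(1/t)$. Regularity is preserved by products, by averages of $n^C$ terms, and by reciprocals of functions that are at least one.

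\begin{lem}\label{reg}
For $h\le R+1$ and any test $\varphi$, the functions $z_i(T^h\sigma)$ and $\ip{T^h\sigma}{\varphi}$ are regular. In particular, $T$ and $\Psi$ are $C$-Lipschitz in $\|\cdot\|$. The law $\Psi\sigma$ is supported on views without cycles. For each such view $p$, with $|p|$ vertices, the function $n^{|p|}\Psi\sigma(p)$ is regular and at least $c$.
\end{lem}

\begin{proof}
Expand \eqref{equip} through $h$ levels. Each of the first two functions becomes a sum over boundedly many shapes of an average over the new labels. The quantity averaged is a bounded polynomial in $\sigma$, divided by a bounded number of factors $z_j(T^{h'}\sigma)$ with $h'<h$. Regularity follows by induction on $h$.

When $h=R+1$, every vertex within distance $R$ of the root is new. The view then has no cycle and is determined by the shape and the new labels. Fixing it replaces the average over labels by the factor $n^{-|p|}$. The term in which no stand-in is drawn from $\sigma$ itself gives the lower bound.
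\end{proof}

\subsection{Typical configurations}

For a group $a\in\omega$ and a member $j\in a$, let $x_{a,j}$ list the views of the other members in $\omega-a$. Let $t_j^h(\omega)$ be the depth-$h$ view from $j$. For a function $\zeta(t,x)$ of a depth-$h$ view and a stand-in, symmetric in the entries of $x$, put
\[
J_m(\zeta)=\frac1n\sum_j\Big[\sum_xm^+(x)K(p_j(\omega),x)\,\zeta(t^h_j(\omega),x)-\sum_{a\in\omega,\,a\ni j}\zeta(t_j^h(\omega-a),x_{a,j})\Big].
\]
This compares stand-ins drawn from $m$ with actual partners.

\begin{lem}\label{typ}
Let $\omega\sim\mu$ and $\rho=\rho(\omega)$.
\begin{itemize}
\item[(a)] For each test $\varphi$ and each $y\ge1$,
\[
\Prob\big(|\ip{\rho-\Psi\rho}{\varphi}|>C\sqrt{y/n}\big)\le n^Ce^{-y}.
\]
\item[(b)] The number $Y_h$ of nodes whose depth-$h$ view has a cycle satisfies $Y_h\preceq C^h\log n$.
\item[(c)] For fixed $m$, $h\ge R$ and $|\zeta|\le1$, we have $|J_m(\zeta)|\preceq C^h\eta+\Delta(m,\omega)$.
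\end{itemize}
\end{lem}

\begin{proof}
We use the method of \cite{Cha}. Suppose that $|X|\le C$ and
\begin{equation}\label{stein}
|\E Xe^{\theta X}|\le C|\theta|b\,\E e^{\theta X}\quad\text{for }|\theta|\le1/b.
\end{equation}
Integration gives $\log\E e^{\theta X}\le C\theta^2b$ in this range. Hence $\Prob(|X|>C\sqrt{yb})\le2e^{-y}$ for $y\le1/b$. For larger $y$ this is trivial.

(a) Let $\omega^{-i}$ be $\omega$ without the groups that contain $i$. Given $\omega^{-i}$, consider the ways of adding groups at $i$. Those in which two partners coincide or lie within distance $2R$ have total relative weight $O(1/n)$. The rest have the weights in \eqref{equip}, with $\sigma=\rho(\omega^{-i})$. Since $\|\rho(\omega^{-i})-\rho\|\le C/n$,
\[
X:=\frac1n\sum_i\big(\varphi(p_i)-\E[\varphi(p_i)\mid\omega^{-i}]\big)=\ip{\rho-T\rho}{\varphi}+O(1/n).
\]
So changing the groups at one node changes $X$ by at most $C/n$. Moreover,
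\[
\E Xe^{\theta X}=\frac1n\sum_i\E\,\mathrm{Cov}\big(\varphi(p_i),e^{\theta X}\mid\omega^{-i}\big),
\]
which gives \eqref{stein} with $b=1/n$. This proves the bound for $\rho-T\rho$. Now write $\rho-\Psi\rho=\sum_{h=0}^R(T^h\rho-T^h(T\rho))$ and apply (R1) to each term.

(b) Any given set $F$ of groups is present with probability at most $\prod_{a\in F}\bar K\lambda_a$. The sum of these products over cycles with at most $2h$ groups is at most $C^h$. So there are $\ell$ such cycles with no group in common with probability at most $C^{h\ell}/\ell!$. A maximal family of this kind thus has size $\preceq C^h\log n$. Every node counted by $Y_h$ is within distance $3h$ of that family.

(c) For any configuration $\omega$ and any group $a$, let $\zeta_a(\omega)$ be the sum over $j\in a$ of $\zeta$ evaluated at $t_j^h(\omega)$ and the views in $\omega$ of the other members. Put
\[
X=\frac1n\Big[\sum_{a\in\omega}\zeta_a(\omega-a)-\sum_ar_a(\omega)\zeta_a(\omega)\Big].
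\]
Groups with two members within distance $2R$ contribute $O(1)$ to the second sum, so $X=-J_\rho(\zeta)+O(1/n)$. Adding a group alters at most $C^h$ depth-$h$ views, and so changes $X$ by at most $C^h/n$. Because $\mu(\omega+a)=r_a(\omega)\mu(\omega)$ for $a\notin\omega$,
\[
\E Xe^{\theta X}=\frac1n\E\sum_ar_a(\omega)\zeta_a(\omega)\big(e^{\theta X(\omega+a)}-e^{\theta X(\omega)}\big).
\]
This gives \eqref{stein} with $b=C^h/n$, and hence $|J_\rho(\zeta)|\preceq C^h\eta$.

For a fixed depth-$h$ view $t$ with root view $p$, the sum $\sum_x\sigma^+(x)K(p,x)\zeta(t,x)$ is a bounded polynomial in $\sigma$. There are at most $n^{C^h}$ choices of $t$. By (R1) and part (a) with $y=(A+C^h)\log n$, we get $|J_\rho(\zeta)-J_{\Psi\rho}(\zeta)|\preceq C^h\eta$. Finally, $|J_{\Psi\rho}(\zeta)-J_m(\zeta)|\le C\Delta(m,\omega)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{guess}}]
Put $m^*=\Psi\rho(\omega)$. Apply (R1) to $n^{|p|}\Psi\sigma(p)$ at $\sigma=\rho(\omega)$ and $\sigma=m^*$. By Lemma \ref{typ}(a), with probability at least $1-n^{-A}$,
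\[
n^{|p|}\,|\Psi m^*(p)-m^*(p)|\le C_A\eta\quad\text{for all }p.
\]
Fix such an $\omega$, and let $\Pi^*$ be the law under which $q_1,\dots,q_n$ are independent draws from $m^*$. We have $\sum_pn^{-|p|}\le C$. So (R2) and the lower bound in Lemma \ref{reg} give, for $t\ge1$,
\begin{equation}\label{chi}
\E_{\Pi^*}\sum_p\frac{(m^*(p)-\Psi\widehat\sigma_t(p))^2}{\Psi\widehat\sigma_t(p)}\le C\Big(\frac1t+C_A^2\eta^2\Big).
\end{equation}
For $t=0$ the sum is at most $C$.

The sum in \eqref{chi} bounds both the relative entropy and the squared $\ell^1$ distance. By the chain rule, the relative entropy $H$ of $\Pi^*$ with respect to the law of the draws in {\sc Guess} is at most $C(1+C_A^2)\log n$. Taking $t=n$ and enlarging $C_A$, the event $\|m-m^*\|\le C_A\eta$ has $\Pi^*$-probability at least $1/2$. By data processing, its probability under {\sc Guess} is at least $e^{-2H}/4$. Enlarge $C_A$ once more.
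\end{proof}

\subsection{Running the turnover backward}

Define the \emph{backward process} as follows. Start at time $1$ from $\omega\sim\mu$ and let time decrease. Each real group is removed at an independent uniform time, that is, at rate $1/u$ at time $u$. The stand-in $x$ is attached to node $i$ at rate $m^+(x)K(p_i,x)$, and then stays.

\begin{proof}[{\bf Proof of Proposition \ref{exact}}]
A history consists of real groups with formation times and stand-ins with leaving times. Use the reference measure on histories that gives each group the factor $\lambda_a\,ds$ and each stand-in the factor $m^+(x)\,ds$. The densities of the turnover and of the backward process are, respectively,
\begin{gather*}
\frac{w(\xi_0)}{\prod_iz_i(m)}\prod_{\text{formations}}\frac{w(\xi_s)}{w(\xi_{s-})}\ \exp\Big(-\int_0^1\sum_ar_a(\xi_s)\,ds\Big),\\
\frac{w(\xi_1)}{Z}\prod_{\text{departures}}\frac{w(\xi_{s-})}{w(\xi_s)}\ \exp\Big(-\int_0^1\sum_i\kappa_m(p_i(\xi_s))\,ds\Big).
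\end{gather*}
The product of $w(\xi_s)/w(\xi_{s-})$ over all jumps is $w(\xi_1)/w(\xi_0)$. So the second density is $\Lambda_m/Z$ times the first, and the claim follows.
\end{proof}

Let $P_m=(\Lambda_m/Z)Q_m$. Under $P_m$, the history is the backward process started from $\omega=\xi_1\sim\mu$. Write $\rho_s=\rho(\xi_s)$, and put
\[
\delta=\int_0^1\max_p|\kappa_{\rho_s}(p)-\kappa_m(p)|\,ds .
\]

\begin{lem}\label{back}
Under $P_m$, we have $\delta\preceq\eta+\Delta(m,\omega)$.
\end{lem}

\begin{proof}
It suffices to show that, for each fixed $s\in(0,1]$ and each test $\varphi$,
\begin{equation}\label{stay}
|\ip{\rho_s-\rho_1}{\varphi}|\preceq\eta+\Delta(m,\omega).
\end{equation}
Indeed, Lemma \ref{typ}(a) then lets us replace $\rho_1$ by $m$, and (R1) gives the same bound for the integrand of $\delta$. That integrand is bounded. By Markov's inequality, the set of times at which the bound fails has length at most $1/n$ with the required probability.

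\emph{Step 1: locality.} The backward process can be started at any time $u\ge s$, from a state on any finite set of labeled real vertices. Let $G_u(\xi,o)$ be the expectation of $\varphi$ at the view from the real vertex $o$ at time $s$. Suppose that two starting states have the same depth-$h$ view from $o$, including which groups are real. We claim that
\begin{equation}\label{local}
|G_u(\xi,o)-G_u(\xi',o)|\le\epsilon_h .
\end{equation}
Generate the attachments by proposing $x$ at each real vertex at rate $\bar Km^+(x)$ and accepting with probability $K/\bar K$. Use the same proposals, acceptance variables and removal times on the common part. Consider a real vertex within distance $h-R$ of $o$. Its view can differ between the runs only after a proposal within distance $R$ of it has been decided differently.

A difference at $o$ therefore requires a time-ordered sequence of at least $h/R-2$ proposals. Each lies within distance $R$ of the next, and the last lies within distance $R$ of $o$. The expected number of such sequences of length $\ell$ is at most $C^\ell/\ell!$. This proves \eqref{local}.

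\emph{Step 2: fluctuations.} Given $\omega$, the process $n^{-1}\sum_oG_u(\xi_u,o)$ is a martingale as $u$ decreases to $s$. By \eqref{local}, its jumps are at most $n^{-1}\sum_hC^h\epsilon_h\le C/n$. Its integrated jump rate is at most $Cn$ plus a sum of at most $Dn$ independent standard exponentials. So its predictable quadratic variation is at most $C/n$, except with probability $e^{-n}$.

A martingale with jumps at most $b$ moves by $y$ or more, while having predictable quadratic variation at most $V$, with probability at most $2\exp(-y^2/(2V+2by))$ \cite{vdG}. Hence
\[
\Big|\ip{\rho_s}{\varphi}-\frac1n\sum_oG_1(\omega,o)\Big|\preceq\eta .
\]

\emph{Step 3: an identity on trees.} Let $t$ be a finite labeled tree that respects the cap, with a vertex $o$. Mark each group independently with probability $u$. Form a state $t^u$ whose real part is the marked component of $o$. Each unmarked group $a$ that hangs from this component becomes a stand-in $x_a$, which lists the views of its other members in $t-a$. Every real vertex has the same view in $t^u$ as in $t$. Thus $\phi(u)=\E G_u(t^u,o)$ satisfies $\phi(1)=G_1(t,o)$ and $\phi(s)=\varphi(p_o(t))$.

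Let $j_a$ be the member of $a$ nearest to $o$. Given the other marks, let $G^{\rm real}_a$, $G^{\rm stand}_a$ and $G^{\rm none}_a$ be the values of $G_u$ when $a$ is marked, unmarked and deleted. They coincide unless $j_a$ is real. Let $\nabla_{j,x}G_u$ be the change from attaching $x$ to $j$, taken as zero if $j$ is not real or the cap forbids it.

The derivative $\phi'(u)$ has two sources. Differentiating the law of the marks gives $\sum_a\E(G_a^{\rm real}-G_a^{\rm stand})$. Kolmogorov's backward equation for $G_u$ gives
\[
\sum_a\E(G_a^{\rm none}-G_a^{\rm real})+\sum_{j,x}m^+(x)K(p_j(t),x)\,\E\nabla_{j,x}G_u(t^u,o),
\]
because the removal rate $1/u$ cancels the marking probability $u$. The terms $G_a^{\rm real}$ cancel between the two sources. Define $\zeta(t,o,j,x)=\int_s^1\E\nabla_{j,x}G_u(t^u,o)\,du$. Integration yields
\begin{equation}\label{div}
\begin{split}
G_1(t,o)-\varphi(p_o(t))={}&\sum_{j,x}m^+(x)K(p_j(t),x)\,\zeta(t,o,j,x)\\
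&-\sum_a\zeta(t-a,o,j_a,x_a),
\end{split}
\end{equation}
where $t-a$ stands for the component that contains $o$.

By \eqref{local}, $|\zeta|\le\epsilon_\ell$ when $j$ is at distance $\ell$ from $o$. Also, $\zeta$ changes by at most $\epsilon_\ell$ if the tree is altered in a way that preserves the depth-$\ell$ view from $o$, the path to $j$ and the groups at $j$. Put $\bar\zeta(t,j,x)=\sum_o\zeta(t,o,j,x)$. Then $|\bar\zeta|\le C$. Splitting this sum at distance $\ell/2$ from $j$ shows that $\bar\zeta$ is determined to within $\epsilon_\ell$ by $x$ and the depth-$\ell$ view from $j$.

\emph{Step 4: summing over nodes.} Take $h=\lceil\log n/\sqrt{\log\log n}\,\rceil$, so that $C^h=n^{o(1)}$ and $\epsilon_h\le1/n$. Let $\zeta_R$ be $\bar\zeta$ evaluated on the depth-$R$ view. For $R<\ell\le h$, let $\zeta_\ell$ be the difference between its values on the views of depths $\ell$ and $\ell-1$. Set each $\zeta_\ell$ to zero on depth-$\ell$ views with a cycle. Then $|\zeta_\ell|\le\epsilon_\ell$.

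For each node $o$ whose depth-$3h$ view has no cycle, apply \eqref{local} and \eqref{div} to that view. Discard the terms in which $j$ or $j_a$ is farther than $h/2$ from $o$. In the remaining terms, replace the tree by $t_j^h(\omega)$ or $t^h_{j_a}(\omega-a)$. The error is at most $\epsilon_h$ for each $o$. Now sum over $o$ and exchange the order of summation. Nodes whose depth-$3h$ view has a cycle contribute $O(1)$ each, so
\[
\frac1n\sum_oG_1(\omega,o)-\ip{\rho_1}{\varphi}=\sum_{\ell=R}^hJ_m(\zeta_\ell)+O\Big(\epsilon_h+\frac{Y_{3h}}n\Big).
\]
By parts (b) and (c) of Lemma \ref{typ}, and since $\sum_\ell C^\ell\epsilon_\ell\le C$, the right side is $\preceq\eta+\Delta(m,\omega)$ in absolute value. Together with Step 2, this proves \eqref{stay}.
\end{proof}

\subsection{The influence of one node}

The \emph{seed} of node $i$ consists of its stand-ins, their leaving times, and the meetings of the groups whose smallest member is $i$. The $n$ seeds are independent under $Q_m$, and they determine the history. Replace the seed of $i$ by a fresh draw from $Q_m$, and let $\E'$ denote expectation over that draw. Let $N_i$ count the nodes whose view then differs at some time.

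\begin{lem}\label{fwd}
Under $P_m$, we have $\sum_i\E'N_i^4\preceq n$.
\end{lem}

\begin{proof}
A \emph{chain} from $j$ is a sequence of meetings at increasing times. The first has a member within distance $R$ of $j$, and each later one has a member within distance $R$ of a member of its predecessor. Distances are measured in $\omega$. Let $\mathcal R_j$ be the set of nodes within distance $R$ of $j$, or of a member of a meeting in a chain from $j$.

Compare the original run with the resampled one. A view, or the outcome of a common meeting, can differ only if there is already a difference within distance $R$. A path to the nearest difference uses groups common to both runs, and these belong to $\omega$. So every affected node lies in $\mathcal R_i$, or in $\mathcal R_j$ for a member $j$ of a fresh meeting. Fresh meetings form a Poisson process of bounded total intensity, and involve any given $j\ne i$ with intensity at most $C/n$. It follows that
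\[
\sum_i\E'N_i^4\le C\sum_j|\mathcal R_j|^4 .
\]

Under $P_m$, given $\omega$, the formation times are independent and uniform. The weight $\Lambda_m$ depends only on the history. Hence, given the history, the unsuccessful meetings are still a Poisson process on the region of rejected $(a,s,y)$. We may enlarge them to a full Poisson process of meetings that is independent of $\omega$ and the formation times. This only enlarges the sets $\mathcal R_j$. From now on we condition on $\omega$.

The expected number of chains of length $\ell$ from $j$ is at most $C^\ell/\ell!$. Ignoring times, the nodes reached in $\ell$ steps are dominated by a branching process with offspring $C(1+\mathrm{Poisson}(C))$. Their number has $L^q$ norm at most $C_q^{\ell+1}$. By Cauchy--Schwarz, $|\mathcal R_j|$ has $L^q$ norm at most
\[
\sum_\ell C_{2q}^{\ell+1}(C^\ell/\ell!)^{1/(2q)}<\infty .
\]
Reversing time gives the same bound for $|\{j:i\in\mathcal R_j\}|$. Since all moments are bounded, $\max_j|\mathcal R_j|$ has $L^q$ norm $O(n^{0.01})$ for each $q$.

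The sum $\sum_j|\mathcal R_j|^4$ is a function of $n$ independent blocks, where block $i$ holds the meetings with smallest member $i$. Resampling block $i$ changes $\mathcal R_j$ only if $i$ belongs to its old or new version. So the sum changes by $O(n^{0.1})$ in every $L^q$. By Burkholder's inequality, it is within $O(n^{0.6})$ of its mean in every $L^q$. Its mean is at most $Cn$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Bounding the weights}

We use a standard modified logarithmic Sobolev inequality \cite[Chapter 6]{BLM}. Let $Q$ be a product measure, let $H$ be bounded, and let $Q'\propto e^HQ$. If $H^{(i)}$ is the value of $H$ after coordinate $i$ is redrawn from $Q$, then
\begin{equation}\label{lsi}
\mathrm{KL}(Q'\,\|\,Q)\le\E_{Q'}\sum_i\E'(H-H^{(i)})_+^2 .
\end{equation}

\begin{proof}[{\bf Proof of Proposition \ref{tame}}]
Let $\mathcal K(\sigma)=\sum_{j=2}^k\ip{\sigma^{\otimes j}}{K}/j!$. Its gradient is $\kappa_\sigma$. In every state, $\sum_ar_a(\xi)=n\mathcal K(\rho(\xi))+O(1)$, where the error comes from groups with two nearby members. Therefore $\log(\Lambda_m/Z)=f+O(1)$, with
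\[
f=\sum_i\log z_i(m)-\log Z+n\int_0^1\big[\mathcal K(\rho_s)-\ip{\rho_s}{\kappa_m}\big]ds .
\]
Resampling seed $i$ moves each $\rho_s$ by at most $2N_i/n$. Write $\Delta=\Delta(m,\xi_1)$. Taylor's formula and Lemma \ref{reg} give
\begin{equation}\label{grad}
|f-f^{(i)}|\le2N_i\delta+CN_i^2/n,\qquad|\Delta-\Delta^{(i)}|\le CN_i/n .
\end{equation}

Suppose that the claim fails for some $L$. Put $\tau=C_0\eta$, and define
\[
U=(L\log n-f)_++n\tau(\Delta-\tau)_+,\qquad H=f-U,\qquad Q'=\frac{e^HQ_m}{\E_{Q_m}e^H}.
\]
The event in the proposition has $P_m$-probability above $n^{-A}$, and $U\le C$ on it. So $cn^{-A}\le\E_{Q_m}e^H\le C$, and
\begin{equation}\label{dom}
Q'\le Cn^Ae^{-U}P_m .
\end{equation}
Jensen's inequality gives $\E_{Q'}U\le\log\E_{Q'}e^U\le A\log n+C$. Since $H\ge L\log n-2U$,
\begin{equation}\label{low}
\mathrm{KL}(Q'\,\|\,Q_m)=\E_{Q'}H-\log\E_{Q_m}e^H\ge(L-2A)\log n-C .
\end{equation}

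For an upper bound, \eqref{grad} shows that
\[
V:=\sum_i\E'(H-H^{(i)})_+^2\le C(\delta+\tau)^2\sum_i\E'N_i^4 .
\]
Also $V\le Cn^3$ always. By \eqref{dom} and Lemmas \ref{back} and \ref{fwd}, the following hold outside an event of $Q'$-probability $n^{-3}$:
\[
U\le(A+4)\log n,\qquad\delta\le C_A(\eta+\Delta),\qquad\sum_i\E'N_i^4\le C_An .
\]
The first of these implies $\Delta\le\tau+(A+4)\eta$. Hence $\E_{Q'}V\le C'n\eta^2=C'\log n$, where $C'$ depends on $A$ and $C_0$ but not on $L$. By \eqref{lsi}, this contradicts \eqref{low} when $L=C'+2A+1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
For bounded $n$, enumerate all configurations. Otherwise put $A'=2A+1$ and $\varepsilon=n^{-A'}$, and take $C_{A'}$ from Proposition \ref{guess}. Run {\sc Guess} $M=\lceil n^{C_{A'}+1}\rceil$ times, obtaining $m_1,\dots,m_M$. Let $\iota(\omega)$ be the first index $j$ with $\Delta(m_j,\omega)\le C_{A'}\eta$, if there is one. Averaged over the guesses, the $\mu$-probability that there is none is at most $2\varepsilon$.

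A \emph{trial} chooses $j$ uniformly, runs {\sc Turnover} with $m_j$, and returns $\xi_1$ with the score
\[
Y=M\Lambda_{m_j}\one\{\iota(\xi_1)=j\}.
\]
Fix the guesses and a set $\mathcal A$ of configurations. By Proposition \ref{exact},
\[
\E\,Y\one\{\xi_1\in\mathcal A\}=Z\,\mu(\mathcal A\cap\{\iota\text{ is defined}\}).
\]
Apply Proposition \ref{tame} with $C_0=C_{A'}$ and exponent $A'+C_{A'}+2$. It gives a constant $L$ such that $\E\,Y\one\{Y>Mn^LZ\}\le\varepsilon Z$. The remaining part of $Y$ has second moment at most $Mn^LZ^2$.

Run $\lceil Mn^L/\varepsilon^2\rceil$ independent trials. Let $\widehat Z_{\mathcal A}$ be the average of $Y\one\{\xi_1\in\mathcal A\}$, and let $\widehat Z$ be the average of $Y$. Averaging over the guesses as well, we obtain
\[
\E|\widehat Z_{\mathcal A}/Z-\mu(\mathcal A)|\le5\varepsilon .
\]
Taking $\mathcal A$ to be everything, Markov's inequality gives (i).

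For (ii), return the outcome of one trial, chosen with probability proportional to its score. If all scores vanish, return the empty configuration. Given the trials, the probability of returning a member of $\mathcal A$ differs from $\mu(\mathcal A)$ by at most $|\widehat Z_{\mathcal A}/Z-\mu(\mathcal A)|+|\widehat Z/Z-1|$. The expectation of this bound is at most $10\varepsilon\le n^{-A}$.

Each trial has $O(n)$ meetings in expectation, and each meeting is processed in polynomial time.
\end{proof}

\subsection{Hardness and estimation}

\begin{proof}[{\bf Proof of Proposition \ref{hard}}]
Unless NP${}={}$RP, there is no fully polynomial randomized approximation scheme for the number $I(G)$ of independent sets of a graph $G$ of maximum degree six \cite{Sly}.

Let $G$ have $n/2$ vertices and $e_G$ edges, and give each vertex a private partner. Set $v=4\log n$ on the edges of $G$, $v=\log n$ on the links to partners, and $v=-3\log n$ on all other links. Also set $v=-3\log n$ on each path made of an edge of $G$ and its two partner links. All remaining payoffs are zero.

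Links of the third kind appear with total probability at most $n^{-2}$, and without them the cap never binds. Summing out the edges of $G$ gives a set of partner links the weight
\[
(1+n^3)^{e_G}\Big(\frac{2}{1+n^3}\Big)^{\ell},
\]
where $\ell$ counts the edges of $G$ with both partner links present. Under these weights, a given edge has both links present with probability $O(n^{-3})$, as one sees by deleting one of them. Therefore $Z=(1+n^3)^{e_G}I(G)(1+O(n^{-2}))$. Padding $G$ with isolated vertices turns the supposed algorithm into a fully polynomial scheme.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{est}}]
Constants may now also depend on $d$, $\mathcal B$ and $\gamma$. The objective is $Cn$-Lipschitz in $\beta$. So it suffices to evaluate it on a grid of mesh $c/n$, using Theorem \ref{main}. This proves the first claim.

Next we show that $\mathrm{Var}_\beta(u\cdot S)\ge cn$ for every unit vector $u$. Below, $F$ ranges over trees with at most $R$ groups that respect the cap. For these, $W(F)$ is within constant factors of $n^{1-|N(F)|}$. Put $y(F)=u\cdot S(F)$. By M\"obius inversion, $u\cdot X(F)$ is a bounded linear combination of the values of $y$ on subtrees of $F$. Full rank therefore implies $\sum_FW(F)y(F)^2\ge cn$.

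Let $I_F$ indicate that all nodes of $F$ are isolated. Then $\E I_F\ge c$, because the ways of adding groups at these nodes have bounded total relative weight. Put
\[
M=\sum_Fy(F)\big(\one\{F\text{ is a component of }\omega\}-W(F)I_F\big).
\]
For any function $H$,
\[
\E MH=\sum_Fy(F)W(F)\,\E\big[I_F\,(H(\omega\cup F)-H(\omega))\big].
\]
The choice $H=1$ gives $\E M=0$, and $H=u\cdot S$ gives $\mathrm{Cov}(M,u\cdot S)\ge cn$. Adding a component $F$ changes $M$ by at most $C$, so $H=M$ gives $\E M^2\le Cn$. Cauchy--Schwarz proves the variance bound.

Thus $\log Z_\beta$ is $cn$-strongly convex on $\mathcal B$. Let $\mathcal L(\beta')=\beta'\cdot S(\omega)-\log Z_{\beta'}$. For any $\beta'\in\mathcal B$ and $t>0$, Markov's inequality gives
\begin{equation}\label{hel}
\Prob_\beta\big(\mathcal L(\beta')\ge\mathcal L(\beta)-t\big)\le e^{t/2}\frac{Z_{(\beta+\beta')/2}}{\sqrt{Z_\beta Z_{\beta'}}}\le e^{t/2-cn|\beta'-\beta|^2}.
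\end{equation}

If the depth-$2$ view from a node has no cycle, the maximal cliques that link it to others are exactly its groups. So $|S(\widehat\omega)-S(\omega)|\preceq\log n$ by Lemma \ref{typ}(b). Except with probability $n^{-A-1}$, the grid point $\beta'$ nearest to $\widehat\beta$ therefore satisfies $\mathcal L(\beta')\ge\mathcal L(\beta)-C_A\log n$. Summing \eqref{hel} over the grid points at distance more than $C'\eta/2$ from $\beta$, with $C'$ large, completes the proof.
\end{proof}

\end{document}
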